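# A Short Proof of the Model-Estimation Bound for Sequential Transfer in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner can transfer knowledge across bandit tasks drawn from a finite set of models once it has estimated those models. The main result of Azar, Lazaric and Brunskill (2013) bounds the error of the estimates computed by the robust tensor power method. Its proof imports a long perturbation analysis of that method. We give a short proof that includes this analysis and reduces it to one scalar recursion. The algorithm is unchanged, and the resulting bound is sharper than the original.

## 1 Introduction

In sequential transfer, a learner faces a series of multi-armed bandit problems, each an unlabelled draw from an unknown finite set of models. Azar, Lazaric and Brunskill (2013), hereafter ALB, estimate the mean rewards of the models from second and third moments with the robust tensor power method (*RTP*). Their main result (ALB, Thm. 2) is an explicit error bound of order $j^{-1/2}$ after $j$ tasks. It supplies the confidence intervals of their transfer algorithm.

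The hard part of that result is showing that power iteration with random restarts and deflation tolerates noise. ALB quote this from Anandkumar et al. (2014, Thm. 5.1), whose proof treats two phases of the iteration separately. The simplest later analysis we know of is that of Wang and Anandkumar (2016). It propagates an angle, a separation condition and coordinatewise bounds together (see Sec. D for related work).

In this paper we show that it is enough to follow one number, the ratio $r$ of the second largest coordinate of the iterate to the largest. Without noise, a power step essentially squares $r$. We bound the effect of the input noise $\epsilon$ and of all earlier deflations by $3\epsilon$ plus a small multiple of $r^2$. Deflation therefore alters only the coefficient of $r^2$, and one recursion runs from the random start to the final accuracy (Sec. 3). A standard whitening argument then gives the theorem of ALB with smaller polynomial factors and no eigengap (Sec. 4). Beyond elementary linear algebra and probability, we use only the inequalities of Weyl and Hoeffding–Azuma.

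## 2 Preliminaries

There are $K\ge2$ arms with rewards in $[0,1]$, and $m$ models with mean vectors $\mu_1,\dots,\mu_m\in[0,1]^K$. Each task is model $k$ with probability $\rho_k$, independently of the past. The moments of interest are
$$M_2=\sum_k\rho_k\,\mu_k\mu_k^{\mathsf T},\qquad M_3=\sum_k\rho_k\,\mu_k^{\otimes3}.$$

For a third-order tensor $Z$, the map $Z(V_1,V_2,V_3)$ is defined by linearity from
$$(a\otimes b\otimes c)(V_1,V_2,V_3)=V_1^{\mathsf T}a\otimes V_2^{\mathsf T}b\otimes V_3^{\mathsf T}c.$$
In particular $a^{\otimes3}(I,x,x)=\langle a,x\rangle^2a$. We write $\|\cdot\|$ for Euclidean and operator norms, so $\|Z\|$ is the maximum of $|Z(x,y,z)|$ over unit vectors. It is at most the Frobenius norm, and $\|Z(V_1,V_2,V_3)\|\le\|Z\|\|V_1\|\|V_2\|\|V_3\|$. Logarithms without a subscript are natural.

We use two classical facts.

* *Weyl.* For symmetric matrices $X$ and $Y$, the $i$-th largest eigenvalues differ by at most $\|X-Y\|$.
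* *Hoeffding–Azuma.* If $Y_1,\dots,Y_j\in[0,1]$ each have conditional mean $y$ given the past, then $\mathbb P[\,|j^{-1}\sum_lY_l-y|>\eta\,]\le2e^{-2j\eta^2}$.

## 3 Tensor Power Method with Bounded Noise

We first set the bandit problem aside and study the decomposition routine, Algorithm 1 of Anandkumar et al. (2014). A *power step* for a tensor $S$ replaces $x$ by $S(I,x,x)/\|S(I,x,x)\|$. If the denominator vanishes, we leave $x$ unchanged.

> **Figure 1: The decomposition routine.**
>
> **Require:** $\widehat T\in\mathbb R^{m\times m\times m}$ and integers $L,N$. Set $S=\widehat T$ and repeat for $m$ rounds:
> 1. Draw $L$ independent uniform unit vectors and apply $N$ power steps to each.
> 2. Select the resulting vector $x$ with the largest $S(x,x,x)$.
> 3. Apply $N$ more power steps to $x$ to get $\hat v$, and set $\hat\lambda=S(\hat v,\hat v,\hat v)$.
> 4. Output $(\hat\lambda,\hat v)$ and replace $S$ by $S-\hat\lambda\hat v^{\otimes3}$.

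The next theorem is proved in Sec. B.

**Theorem 1.** *Let $T=\sum_k\lambda_kv_k^{\otimes3}$, where $v_1,\dots,v_m$ is an orthonormal basis of $\mathbb R^m$ and all $\lambda_k>0$. Let $\|\widehat T-T\|\le\epsilon$ and $\beta\in(0,1)$, and suppose that*
$$0<\epsilon\le10^{-5}\frac{\lambda_{\min}}m,\qquad N\ge5+\log_2\log\frac{\lambda_{\max}}\epsilon,\qquad L\ge2m^2\log\frac m\beta .$$
*With probability at least $1-\beta$, the outputs of Fig. 1 can be labelled so that, for every $k$,*
$$\|\hat v_k-v_k\|\le8\epsilon/\lambda_k,\qquad|\hat\lambda_k-\lambda_k|\le4\epsilon.\tag{1}$$

**Remark (comparison to the imported result).** Thm. 1 gives the perturbation guarantee that ALB quote as their Thm. 5. It allows noise of order $\lambda_{\min}/m$, uses polynomially many restarts and doubly logarithmically many steps, and has constants $8$ and $4$ in place of $8$ and $5$. It does not require $\widehat T$ to be symmetric. Anandkumar et al. (2014) use fewer restarts, but this number does not enter the sample complexity.

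## 4 Model Estimation from a Sequence of Tasks

We now apply Thm. 1 to moments computed from rewards.

### 4.1 The *RTP* Estimator

Task $l$ provides vectors $\bar\mu_{1l},\bar\mu_{2l},\bar\mu_{3l}\in[0,1]^K$, the averages of three disjoint batches of rewards from each arm.

> **Figure 2: *RTP* after $j$ tasks.**
> 1. Let $\widehat M_2$ be the symmetric part of $j^{-1}\sum_l\bar\mu_{1l}\bar\mu_{2l}^{\mathsf T}$, and let $\widehat M_3=j^{-1}\sum_l\bar\mu_{1l}\otimes\bar\mu_{2l}\otimes\bar\mu_{3l}$.
> 2. Put the $m$ largest eigenvalues of $\widehat M_2$ in a diagonal matrix $\widehat D$, and corresponding orthonormal eigenvectors in $\widehat U$.
> 3. Set $\widehat W=\widehat U\widehat D^{-1/2}$ and $\widehat B=(\widehat W^{\mathsf T})^+=\widehat U\widehat D^{1/2}$.
> 4. Run Fig. 1 on $\widehat T=\widehat M_3(\widehat W,\widehat W,\widehat W)$ and return $\hat\mu_k=\hat\lambda_k\widehat B\hat v_k$ for $k=1,\dots,m$.

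Taking the symmetric part is implicit in ALB, who diagonalize $\widehat M_2$ orthogonally.

### 4.2 Sample Complexity of *RTP*

We work under the two premises of ALB. The first is their Assumption 1, and they assert the second after their Eq. 4.

**Assumption 1.** The vectors $\mu_k$ are linearly independent, and every $\rho_k$ is positive.

**Assumption 2.** Given the past and the model $k$ of task $l$, the vectors $\bar\mu_{1l},\bar\mu_{2l},\bar\mu_{3l}$ are independent with mean $\mu_k$.

**Definition 1.** Let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest of the $m$ positive eigenvalues of $M_2$. Let $\Gamma_\sigma$ be the least gap between distinct ones ($+\infty$ if all coincide). Let $\lambda_k=\rho_k^{-1/2}$, with extremes $\lambda_{\min}$ and $\lambda_{\max}$.

The main theorem is proved in Sec. C.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $C_3=310$ and $C_4=3\cdot10^{12}$. Suppose that*
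$$j\ge\frac{C_4\,m^2K^3\log(K/\delta)}{\sigma_{\min}^3\lambda_{\min}^2},\tag{2}$$
*and run RTP with any $N\ge5+\log_2\log j$ and $L\ge2m^2\log(2m/\delta)$. With probability at least $1-\delta$, there is a permutation $\pi$ such that*
$$\max_k\|\mu_k-\hat\mu_{\pi(k)}\|\le C_3\sqrt{\frac{\sigma_{\max}}{\sigma_{\min}^3}}\;K^{1.5}\sqrt{\frac{\log(K/\delta)}j}.\tag{3}$$

**Corollary 1 (ALB, Thm. 2).** *Thm. 2 remains true with (2) replaced by*
$$j\ge\frac{C_4\,m^5K^6\log(K/\delta)}{\min(\sigma_{\min},\Gamma_\sigma)^2\,\sigma_{\min}^3\lambda_{\min}^2}$$
*and the right side of (3) replaced by*
$$C_3\lambda_{\max}\sqrt{\frac{\sigma_{\max}}{\sigma_{\min}^3}}\Big(\frac{\sigma_{\max}}{\Gamma_\sigma}+\frac1{\sigma_{\min}}+\frac1{\sigma_{\max}}\Big)K^{2.5}m^2\sqrt{\frac{\log(K/\delta)}j}.$$

*Proof.* We have $\sigma_{\min}\le\operatorname{tr}M_2\le K$ and $\lambda_{\max}\ge1$. So this threshold is at least the one in (2), and this error bound is at least the one in (3). ∎

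**Remark (comparison to the original bound).** The bound (3) is smaller by a factor of at least $\lambda_{\max}m^2K/\sigma_{\min}$. ALB carry out their proof in the limit $N,L\to\infty$. Thm. 2 covers all $N$ and $L$ above thresholds that the learner can compute. We have not optimized the constants.

**Remark (choice of the batches).** Assumption 2 holds whenever the batch sizes are fixed before the task starts. For example, one may use the three initial pulls of each arm that the bandit algorithm of ALB always makes, whatever it does afterwards. ALB instead split all the pulls of an arm into thirds. Their concentration step (Lem. 7) still needs unbiased moments, but adaptive sample sizes can introduce bias (Shin et al., 2019).

The assumption cannot simply be dropped. Take one model with a Bernoulli$(1/2)$ arm and an arm that always pays $0$. Pull the first arm three times, and three more times exactly when its third reward is $1$. After splitting into thirds, the nonzero entries of $\widehat M_2$ and $\widehat M_3$ tend to $5/16$ and $3/32$. The estimate of the first mean is the second entry divided by the first, and it tends to $3/10$ instead of $1/2$.

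## 5 Conclusions and Open Questions

We proved the model-estimation theorem of ALB together with the perturbation theorem on which it rests. The simplification comes from bounding the deflation error by a quadratic form, which the squaring in the power step absorbs. Two questions remain.

*Use of all the rewards.* Fixed batches discard most of the samples from good arms. Can those samples improve (3) without introducing bias?

*Optimality of the bound.* We control the moments entry by entry, and we do not know the best dependence on $K$ and $\sigma_{\min}$.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $K,\ m,\ j$ | Numbers of arms, models and tasks |
| $L,\ N$ | Numbers of restarts and power steps |
| $\widehat W,\ \widehat B$ | Whitening and unwhitening matrices |
| $\eta,\ \epsilon$ | Bounds on the entrywise moment error and on the error of $\widehat T$ |
| $F,\ \Lambda$ | Set of recovered indices, and largest remaining weight |
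| $S,\ R$ | Deflated tensor and its error |
| $r_i(x)$ | $\max_{k\ne i}\lvert x_k\rvert/\lvert x_i\rvert$, taken to be $0$ if $m=1$ |

## B Proofs of Section 3

The routine commutes with orthogonal changes of basis, so we take $v_k=e_k$. Call a pair *accurate for $k$* if it satisfies (1).

Fix a round, and suppose that the earlier rounds returned accurate pairs for distinct indices, forming a set $F$. Put $d_k=\lambda_k$ for $k\notin F$ and $d_k=0$ for $k\in F$. Let $\Lambda=\max_kd_k$, so that $m\epsilon\le10^{-5}\Lambda$. The current tensor is
$$S=\sum_kd_ke_k^{\otimes3}+R,\qquad R=(\widehat T-T)-\sum_{k\in F}\big(\hat\lambda_k\hat v_k^{\otimes3}-\lambda_ke_k^{\otimes3}\big).$$
We measure progress toward $e_i$ by $r_i(x)=\max_{k\ne i}|x_k|/|x_i|$.

**Lemma 1.** *For all $i\notin F$ and $x\in\mathbb R^m$,*
$$\|R(I,x,x)\|\le3\epsilon\,x_i^2+160\,\epsilon\sum_{k\ne i}x_k^2.$$

**Lemma 2.** *Suppose that $d_i\ge0.9\Lambda$ and $r_i(x)\le3/4$. If $u$ is the result of $N$ power steps from $x$, then $(S(u,u,u),u)$ is accurate for $i$.*

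**Lemma 3.** *For each $i$, a uniform unit vector $x$ satisfies $r_i(x)\le3/4$ with probability at least $1/(2m^2)$.*

*Proof of Lem. 1.* By homogeneity take $\|x\|=1$, and let $s=(\sum_{k\ne i}x_k^2)^{1/2}$. For $k\in F$ define $h_k$ by
$$e_k+h_k=(\hat\lambda_k/\lambda_k)^{1/3}\,\hat v_k.$$
Since $|t^{1/3}-1|\le|t-1|$ for $t\ge0$, (1) gives $\|h_k\|\le12\epsilon/\lambda_k\le1$. The $k$-th deflation error, evaluated at $(I,x,x)$, is
$$\lambda_k\big[(x_k+\langle h_k,x\rangle)^2(e_k+h_k)-x_k^2e_k\big]=2\lambda_kx_k\langle h_k,x\rangle e_k+\lambda_kx_k^2h_k+w_k,$$
where $\|w_k\|\le\lambda_k(3\|h_k\|^2+\|h_k\|^3)\le576\,\epsilon^2/\lambda_k\le\epsilon/m$.

Now sum over $k\in F$, recalling that $i\notin F$. The first terms are mutually orthogonal, so their sum has norm at most $24\epsilon s$. The second terms contribute at most $12\epsilon s^2$. The $w_k$ together contribute at most $\epsilon$, and so does $\widehat T-T$. Using $24s\le1+144s^2$ and $x_i^2+s^2=1$,
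$$\|R(I,x,x)\|\le2\epsilon+24\epsilon s+12\epsilon s^2\le3\epsilon+156\epsilon s^2\le3\epsilon x_i^2+160\epsilon s^2.\qquad∎$$

*Proof of Lem. 2.* Consider a step from any $x$ with $r=r_i(x)\le3/4$. Multiplying $x$ by a nonzero real number does not change the result, so assume $x_i=1$. Then
$$z:=S(I,x,x)=\lambda_ie_i+\sum_{k\ne i}d_kx_k^2e_k+R(I,x,x),\tag{4}$$
and Lem. 1 gives $\|R(I,x,x)\|\le3\epsilon+160\epsilon mr^2\le3\epsilon+0.002\Lambda r^2$. Hence $z_i\ge0.89\Lambda$, and $|z_k|\le1.002\Lambda r^2+3\epsilon$ for $k\neq i$. It follows that
$$r_i(z)\le1.2\,r^2+4\epsilon/\Lambda\le\max\{\tfrac54r^2,\ 100\epsilon/\Lambda\},\tag{5}$$
because the middle expression averages the last two with weights $0.96$ and $0.04$.

In particular $r_i(z)\le3/4$, so (5) applies at every step. By induction, the $t$-th iterate satisfies
$$\tfrac54\,r_i(x^{(t)})\le\max\{(15/16)^{2^t},\ 125\epsilon/\Lambda\}.$$
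Since $2^{N-1}\ge16\log(\Lambda/\epsilon)$, the last step starts with $r\le100\epsilon/\Lambda$. For that step, (4) gives
$$\|z-\lambda_ie_i\|\le3\epsilon+2m\Lambda r^2\le4\epsilon.$$
Normalizing a vector at most doubles its distance to a given unit vector. So $u=z/\|z\|$ satisfies $\|u-e_i\|\le2\|z/\lambda_i-e_i\|\le8\epsilon/\lambda_i$.

Finally, let $s^2=\sum_{k\ne i}u_k^2\le(9\epsilon/\Lambda)^2$. As $u_i>0$, we have $0\le1-u_i^3\le1-u_i^4\le2s^2$. By Lem. 1,
$$|S(u,u,u)-\lambda_i|\le\lambda_i(1-u_i^3)+\Lambda s^2+3\epsilon+160\epsilon s^2\le3\epsilon+4\Lambda s^2\le4\epsilon.\qquad∎$$

*Proof of Lem. 3.* The event $\mathcal E=\{r_i(x)\le3/4\}$ is invariant under scaling, so we may draw $x$ from the standard Gaussian law $\mathbb P$. Let $\mathbb Q$ be the law obtained by multiplying coordinate $i$ by $c=4/3$. Then $\mathbb Q(\mathcal E)$ is the probability that the $i$-th of $m$ independent standard Gaussians is the largest in absolute value, which is $1/m$. By Cauchy–Schwarz and a one-dimensional Gaussian integral,
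$$\frac1{m^2}\le\mathbb P(\mathcal E)\;\mathbb E_{\mathbb P}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]=\frac{\mathbb P(\mathcal E)}{c\sqrt{2-c^2}}\le2\,\mathbb P(\mathcal E).\qquad∎$$

*Proof of Thm. 1.* Condition on successful earlier rounds as above, and choose $i_*$ with $d_{i_*}=\Lambda$. By Lem. 3, some start has $r_{i_*}\le3/4$, except with probability at most $e^{-L/(2m^2)}\le\beta/m$. By Lem. 2, that start reaches a value of at least $\Lambda-4\epsilon$. The selected unit vector $x$ does at least as well, so Lem. 1 gives
$$\max_kd_kx_k\ \ge\ \sum_k(d_kx_k)\,x_k^2\ \ge\ S(x,x,x)-160\epsilon\ \ge\ 0.9\Lambda.$$
An index $i$ attaining the maximum has $d_i\ge0.9\Lambda$ and $x_i\ge0.9$. Thus $i\notin F$ and $r_i(x)\le\sqrt{0.19}/0.9<3/4$. By Lem. 2 again, the round returns an accurate pair for the new index $i$. A union bound over the $m$ rounds completes the proof. ∎

## C Proofs of Section 4

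We proceed in two steps: **(i)** we show that accurate moments give a valid input for Thm. 1 (Lem. 4), and **(ii)** we bound the error of the moments by concentration. Write $\sigma=\sigma_{\min}$.

**Lemma 4.** *Suppose that all entries of $\widehat M_2-M_2$ and $\widehat M_3-M_3$ are at most $\eta$ in absolute value, and that $\xi:=(K/\sigma)^{3/2}\eta\le1/20$. Then $\widehat W$ is well defined, $\|\widehat B\|\le\sqrt{2\sigma_{\max}}$, and there is an orthonormal basis $v_1,\dots,v_m$ of $\mathbb R^m$ with*
$$\Big\|\widehat T-\sum_k\lambda_kv_k^{\otimes3}\Big\|\le10\,\xi,\qquad\max_k\|\lambda_k\widehat Bv_k-\mu_k\|\le5\sqrt{\sigma_{\max}}\,\xi.$$

*Proof.* Let $A$ be the $K\times m$ matrix with columns $\mu_k/\lambda_k$. It has full column rank and $AA^{\mathsf T}=M_2$, so $\sqrt\sigma\le\|Ae_k\|\le\sqrt K/\lambda_k$. With $\alpha=2K\eta/\sigma$, this gives
$$1\le\lambda_{\max}\le\sqrt{K/\sigma},\qquad\alpha\le\lambda_{\max}\alpha\le2\xi\le0.1.\tag{6}$$
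Passing to Frobenius norms, $\|\widehat M_2-M_2\|\le K\eta\le\sigma/20$ and $\|\widehat M_3-M_3\|\le K^{3/2}\eta$. By Weyl's inequality, the top $m$ eigenvalues of $\widehat M_2$ lie in $[\sigma/2,2\sigma_{\max}]$ and the others lie in $[-K\eta,K\eta]$. Hence $\|\widehat W\|^2\le2/\sigma$ and $\|\widehat B\|^2\le2\sigma_{\max}$.

The square matrix $G=\widehat W^{\mathsf T}A$ satisfies
$$\|GG^{\mathsf T}-I\|=\|\widehat W^{\mathsf T}(M_2-\widehat M_2)\widehat W\|\le\alpha,$$
so its singular values are within $\alpha$ of $1$. Replacing them by $1$ gives an orthogonal matrix $V$ with $\|G-V\|\le\alpha$. Let $v_k=Ve_k$.

The tensor $T_0=\sum_k\lambda_ke_k^{\otimes3}$ has norm at most $\lambda_{\max}$ by Cauchy–Schwarz, and
$$M_3(\widehat W,\widehat W,\widehat W)=T_0(G^{\mathsf T},G^{\mathsf T},G^{\mathsf T}),\qquad\sum_k\lambda_kv_k^{\otimes3}=T_0(V^{\mathsf T},V^{\mathsf T},V^{\mathsf T}).$$
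Expanding $G=V+(G-V)$ and using (6),
$$\Big\|\widehat T-\sum_k\lambda_kv_k^{\otimes3}\Big\|\le(2/\sigma)^{3/2}K^{3/2}\eta+\lambda_{\max}\big((1+\alpha)^3-1\big)\le3\xi+7\xi.$$

For the last claim, let $P=\widehat B\widehat W^{\mathsf T}=\widehat U\widehat U^{\mathsf T}$. The bound on the discarded eigenvalues gives $\|(I-P)\widehat M_2\|\le K\eta$, so $\|(I-P)M_2\|\le2K\eta$. Also $\lambda_k\widehat BGe_k=P\mu_k$, and $\mu_k=M_2M_2^+\mu_k$ with $\|M_2^+\mu_k\|\le\sqrt K/\sigma$. Therefore
$$\begin{aligned}\|\lambda_k\widehat Bv_k-\mu_k\|&\le\lambda_k\|\widehat B\|\|V-G\|+\|(I-P)\mu_k\|\\&\le2\sqrt{2\sigma_{\max}}\,\xi+2\sqrt\sigma\,\xi\le5\sqrt{\sigma_{\max}}\,\xi.\qquad∎\end{aligned}$$

*Proof of Thm. 2.* Take $\eta=\sqrt{3\log(K/\delta)/j}$. By Assumption 2, each entry of $\widehat M_2$ or $\widehat M_3$ averages $j$ variables in $[0,1]$ whose conditional mean given the past is the corresponding entry of $M_2$ or $M_3$. There are at most $2K^3$ entries. By Hoeffding–Azuma, all the errors are at most $\eta$, except with probability at most $4K^3(\delta/K)^6\le\delta/2$. Fix data for which they are.

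Condition (2) says that $\xi\le10^{-6}\lambda_{\min}/m$. Some $\rho_k$ is at least $1/m$, so $\lambda_{\min}\le\sqrt m$ and Lem. 4 applies. Put $\epsilon=10\xi\le10^{-5}\lambda_{\min}/m$. By (6), $\lambda_{\max}/\epsilon\le1/(10\eta)\le j$, so $N$ and $L$ meet the conditions of Thm. 1 with $\beta=\delta/2$.

With probability at least $1-\delta/2$ over the random starts, (1) then holds after relabelling, and $\|\hat\lambda_k\hat v_k-\lambda_kv_k\|\le12\epsilon$ for every $k$. Consequently
$$\|\hat\mu_k-\mu_k\|\le12\epsilon\|\widehat B\|+\|\lambda_k\widehat Bv_k-\mu_k\|\le(120\sqrt2+5)\sqrt{\sigma_{\max}}\,\xi.$$
Since $(120\sqrt2+5)\sqrt3<310$, this proves (3). ∎

## D Related Work

This section identifies the closest earlier arguments and what we take from them.

**Power iteration.** The algorithm and the form of Thm. 1 are due to Anandkumar et al. (2014). So are the use of coordinate ratios and the overall plan of a separated start, convergence, selection and induction over rounds. Their convergence analysis occupies Props. B.1–B.2 and Lems. B.2–B.4 of that paper.

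Wang and Anandkumar (2016) shorten it with a contraction of the tangent of the angle, adapted from Hardt and Price (2014). They also maintain a separation condition and coordinatewise bounds for use in deflation. Deng et al. (2023) extend this approach to higher orders, with three such estimates and different noise bounds near to and far from the target. The approach tolerates larger noise when the noise is structured. For general noise it gives the same threshold $O(\lambda_{\min}/m)$ as Thm. 1, with linear convergence. In our proof, the single recursion (5) replaces these estimates, needs no case distinction, and retains quadratic convergence.

**Deflation.** Anandkumar et al. (2014) observed that deflation errors act weakly on vectors nearly orthogonal to the recovered components. Mu et al. (2015, Lem. 3.2) develop this for an algorithm that solves each rank-one problem exactly. Lem. 1 is a version of the same fact. We state it as one quadratic bound valid for every $x$, which is what allows it to enter (5) directly. The convex-combination inequality in our selection step also appears in Mu et al. (2015, Lem. 2.3). The change of measure in Lem. 3 is a standard device.

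**Whitening.** ALB compare the eigenvectors of $\widehat M_2$ with those of $M_2$, which introduces $\Gamma_\sigma$. Lem. 4 instead compares the empirically whitened means with a nearby orthonormal basis. We take this idea from Hsu and Kakade (2013). Chaganty and Liang (2013, Lem. 4) combine it with the tensor power method, whose guarantee they cite. The removal of the eigengap is thus an application of their technique, and the new part of our proof is the short argument of Sec. B.
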